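# Pairwise Orders Determine the Mixing Time on Linear Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polylogarithmic factors, the mixing time of the Karzanov–Khachiyan chain on the linear extensions of every $n$-element partial order. It is $n$ times the largest eigenvalue of the covariance matrix of the element positions, maximized over convex suborders. We also show that the whole distribution mixes essentially as soon as the probabilities of the events "$a$ precedes $b$" are within $n^{-1/2}$ of their limits from every initial state. The exponent $1/2$ is sharp: at constant distance, the pairs can converge almost $n$ times sooner than the chain. Finally, we give a sampler that on every instance runs within a polylogarithmic factor of even this shorter time, without being told what it is.

## 1 Introduction

A sampler based on a Markov chain must decide how long to run. A worst-case bound is safe, but it charges every input the price of the hardest one. The alternative is to monitor a few statistics and stop when they have settled. In general this proves nothing about the full distribution, and diagnosing convergence is computationally hard [Bhatnagar *et al.*, 2011].

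We study this gap for the linear extensions of a partial order, where sampling is the standard route to a #P-complete counting problem [Brightwell and Winkler, 1991]. The chain of Karzanov and Khachiyan [1991] mixes in $\Theta(n^3\log n)$ steps in the worst case [Bubley and Dyer, 1999; Wilson, 2004]. Wang [2026] recently reduced the worst-case sampling time to $O(n^2\log n)$ with a different chain. Better bounds are known for special classes, such as sparse orders of height two [Huber, 2014].

Talvitie *et al.* [2017] asked how fast such chains mix on a given instance. To make the question measurable, they introduced the *relative mixing time*, which tests only the order of each pair of elements; Rabinovich *et al.* [2016] study a similar notion. Their measurements were often far below the worst-case bounds. This leaves three questions. Which property of the instance governs the mixing time? Does convergence of the pairs imply convergence of the chain? Can an algorithm with a guarantee run in the measured time?

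We answer these questions for the Karzanov–Khachiyan chain. Write $T$ for its mixing time and $R_\epsilon$ for its relative mixing time at distance $\epsilon$, both maximized over the initial state. A tilde hides factors polylogarithmic in $n$.

First, we show that $T=\tilde\Theta(n\sigma^2)$ for every partial order, where $\sigma$ is a static parameter defined by second moments of positions. We know of no earlier characterization that holds for all instances.

Second, we prove that
$$T=\tilde O\big(R_\epsilon+\epsilon^4R_\epsilon^2/n\big),\qquad\text{and}\qquad T=\tilde O(R_\epsilon)\ \text{ if }\epsilon\le n^{-1/2}.$$
Thus $n^2$ events control all events on a space of up to $n!$ states. For monotone chains, comparable statements follow by coupling the extreme states [Propp and Wilson, 1996], but no such monotonicity is known here for general orders. We also construct orders with $T=\Omega(n^3)$ and $R_\epsilon=\tilde O(n^2/\epsilon^2)$. Hence the threshold is sharp, and the distance $1/4$ used in the experiments of Talvitie *et al.* can understate the mixing time by a factor of almost $n$.

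Finally, we give a sampler that runs in time $\tilde O(\min\{R_{1/4},n^2\})$ on every instance. After polynomial preprocessing, its time per sample is $\tilde O(\sqrt{nT})$.

Our main external tool is the Kannan–Lovász–Simonovits (KLS) inequality, by which linear functions determine the Poincaré constant of a convex body. This constant cannot be used directly, because the order polytope has slow directions even when the order is total. We construct an interpolation whose gradient nearly avoids those directions.

## 2 Preliminaries

Throughout, $P$ is a partial order on $n$ elements that is not total. Logarithms are natural, and $C,c>0$ are absolute constants that may change between occurrences. An order $Q$ has $e(Q)$ linear extensions, which we view as sequences $x=x_1x_2\ldots$. Expectations and norms $\|\cdot\|$ of functions refer to the uniform distribution $\pi$ on extensions and to $L^2(\pi)$. The Euclidean norm of a vector is $|\cdot|$.

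Let $h_a(x)$ be the position of $a$ in $x$, and let $h=(h_a)_a$. The $k$th *cut* of $x$ is the ideal $I_k(x)=\{x_1,\dots,x_k\}$. For a set $V$ of indices, let $\Pi_V$ be the conditional expectation given the cuts outside $V$. Put
$$D_k=\mathrm{Id}-\Pi_{\{k\}},\qquad \Delta=\sum_kD_k,\qquad \mathcal E(f)=\sum_k\|D_kf\|^2 .$$

The Karzanov–Khachiyan chain draws $k\in\{1,\dots,n-1\}$ and, if $x_k$ and $x_{k+1}$ are incomparable, swaps them with probability $1/2$. In other words, it resamples the $k$th cut. Its kernel $\mathrm{Id}-\Delta/(n-1)$ is positive semidefinite. A swap changes $w\cdot h$ by $w_{x_k}-w_{x_{k+1}}$, so
$$\mathcal E(w\cdot h)\le|w|^2. \tag{1}$$

The mixing time $T$ is the first time at which the total variation distance to $\pi$ is at most $1/4$ from every initial state. The relative mixing time $R_\epsilon$ is the first time from which on all probabilities $\Pr[a\text{ precedes }b]$ stay within $\epsilon$ of their stationary values, from every initial state. We have $R_\epsilon\le\lceil\log_2(1/\epsilon)\rceil T$ [Levin and Peres, 2017].

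A *window*, or convex suborder, is the order induced on $J\setminus I$ for ideals $I\subset J$. Given any set of cuts, the segments between them are independent uniform extensions of windows.

**Definition 1** (Range and Spread). *The* range *$r$ of $P$ is the largest number of elements incomparable with a single element. For a window $Q$, let $\lambda(Q)$ be the largest eigenvalue of the covariance matrix of $h$ in a uniform extension of $Q$. The* spread *of $P$ is $\sigma=\max_Q\sqrt{\lambda(Q)}$.*

Aires and Kahn [2025] relate the range to the variances of single positions. We need only elementary facts about it. In any window, the positions of an element in two extensions differ by at most $r$. Hence $h_a$ is determined by the cuts within distance $r$ of the position of $a$ in any fixed extension, and ideals with $|J|\ge|I|+r$ satisfy $I\subset J$. An element and those incomparable with it form a window in which its position is uniform. This gives $\sigma^2\ge r(r+2)/12$, and so
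$$\sigma\ge 1/2,\qquad \sigma_Q:=r+\sqrt{\lambda(Q)}\le5\sigma .$$

We use the following known results. Here $\operatorname{Ent}g=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$, the function $g$ is positive, and $F$ is Lipschitz.

**(A)** If $Z$ is uniform on a convex body and has covariance matrix $\Sigma$, then $\operatorname{Var}F(Z)\le C\,\mathbb E[\nabla F^{\top}\Sigma\nabla F]$. This is the affine-invariant form of the KLS inequality [Bizeul *et al.*, 2026, Theorem 1.1]. The earlier bound of Klartag [2023], with $C\log n$ in place of $C$, would change only our powers of $\log n$.

**(B)** A standard Gaussian conditioned on an open convex set satisfies $\operatorname{Ent}F^2\le2\,\mathbb E|\nabla F|^2$ [Bobkov and Ledoux, 2000].

**(C)** On a finite space with smallest probability $p$, we have $\operatorname{Ent}g\le C\log(2/p)\operatorname{Var}\sqrt g$ [Diaconis and Saloff-Coste, 1996]. On a product space, entropy *tensorizes*: it is at most the sum of the expected conditional entropies in the single factors.

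**(D)** If $B\ge1$ and $\operatorname{Ent}g\le B\,\mathcal E(\sqrt g)$ for all $g$, then $T\le CBn\log n$ [Diaconis and Saloff-Coste, 1996; Miclo, 1997].

## 3 Locality of the Chain

We show in two ways that influence spreads along the cuts no faster than heat. The use of the heat equation follows Wilson [2004]. For an $m$-element order, define the matrix $\Lambda$ by $(\Lambda u)_k=u_k-(u_{k-1}+u_{k+1})/2$ for $0<k<m$, with $u_0=u_m=0$. The entries of $e^{-s\Lambda}$ are nonnegative.

The first bound rests on angles between projections, as in Kassabov's [2011] treatment of Coxeter groups.

**Lemma 1.** *Let $f$ be a function on the extensions of an $m$-element order, and put $u_k(s)=\|D_ke^{-s\Delta}f\|$. Then $u(s)\le e^{-s\Lambda}u(0)$ entrywise. If $f$ depends only on the first $p$ cuts, or only on the last $p$ cuts, then $\operatorname{Var}f\le2p^2\mathcal E(f)$.*

*Proof.* If $|j-k|\ge2$, the projections $D_j$ and $D_k$ commute, so $\langle D_jf,D_kf\rangle\ge0$. We claim that
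$$\langle D_kf,D_{k+1}f\rangle\ge-\tfrac12\|D_kf\|\,\|D_{k+1}f\| .$$
Condition on the other cuts, which leaves an order on three elements. If it has at least two comparable pairs, one of the two swaps is never possible, and the inner product vanishes. Otherwise the swaps act as the standard generators of $S_3$, and each projection is $(\mathrm{Id}-\text{swap})/2$. In the trivial and sign representations, the two projections coincide. In the two-dimensional representation, they project onto lines at an angle of $60^\circ$. The claim follows by applying the Cauchy–Schwarz inequality over these orthogonal components.

Applying these bounds to $f_s=e^{-s\Delta}f$ gives $u_ku_k'=-\langle D_kf_s,\Delta f_s\rangle\le-u_k(\Lambda u)_k$. The function $u_k$ is Lipschitz, and its derivative vanishes at almost every point where $u_k=0$. Thus $u'\le-\Lambda u$ almost everywhere, which proves the first assertion. It follows that
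$$\operatorname{Var}f=2\int_0^\infty|u(s)|^2\,ds\le u(0)^\top\Lambda^{-1}u(0).$$
The entry $\Lambda^{-1}_{ij}=2\min(i,j)(m-\max(i,j))/m$ is at most $2p$ on the support of $u(0)$, which has size at most $p$. The right side is therefore at most $2p^2|u(0)|^2$. □

The second bound holds from every initial state. It is a cut-by-cut version of the coupling of Bubley and Dyer [1999].

**Lemma 2.** *Let $B\subset\{0,\dots,n\}$ have two elements. Let $X_t$ be the chain, and let $Y_t$ be a copy with the same initial state that skips all updates of the cuts in $B$. Let $t=\tau(n-1)$ with $\tau\ge1$, and put $\ell=10\sqrt\tau\log n$. There is a coupling under which, with probability at least $1-n^{-5}$, the states $X_t$ and $Y_t$ agree on all cuts at distance at least $\ell$ from $B$.*

*Proof.* Use the same index $k$ in both chains, and suppose $k\notin B$. Let $I,I'$ be their $(k-1)$th cuts, and let $S,S'$ be their sets of elements in positions $k$ and $k+1$. The new cuts are $I\cup\{z\}$ and $I'\cup\{z'\}$, where $z$ and $z'$ are uniform among the minimal elements of $S$ and $S'$. Couple these choices to maximize $\Pr[z=z']$. We claim that
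$$\Pr[z\in I']+\Pr[z'\in I]+\Pr[z=z']\ge\tfrac12\big(|S\cap I'|+|S'\cap I|+|S\cap S'|\big).$$
Since $I$ and $I'$ are ideals, the first two terms on the left dominate their counterparts on the right. So does the third, unless $S\cap S'$ is a single element $b$ that is not minimal in, say, $S=\{a<b\}$. In that case $a\in I'$, because $I'\cup S'$ is an ideal. Then the first term is $1=|S\cap I'|/2+1/2$, which covers the deficit.

The claim says that the expected size of the intersection of the new $k$th cuts is at least the average of the sizes at $k-1$ and $k+1$. Hence $d_k(i)=\mathbb E|I_k(X_i)\setminus I_k(Y_i)|$ satisfies
$$d_k(i+1)\le d_k(i)-(\Lambda d(i))_k/(n-1)\qquad(k\notin B).$$
Also $d(0)=0$, and $d_k\le n$ on $B$. Put $\theta=\tau^{-1/2}$. Since $\cosh\theta-1\le\theta^2$, induction gives
$$d_k(i)\le n\sum_{j\in B}\exp\big(-\theta|k-j|+\theta^2i/(n-1)\big).$$
For $i=t$ and $k$ at distance at least $\ell$ from $B$, this is at most $6n^{-9}$. A union bound completes the proof. □

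**Lemma 3.** *We have $R_{1/4}\ge(n-1)/4$ and $nr^2\le CR_{1/4}\log^2n$.*

*Proof.* At times $t\ge R_{1/4}$, a pair probability varies by at most $1/2$ over the initial states. Two incomparable elements can start in either order, and they keep that order until a given cut between them is updated. Hence $1-2t/(n-1)\le1/2$, which is the first bound.

Now take $t=4R_{1/4}$ and define $\ell$ as in Lemma 2. Let $a$ be incomparable with $r$ elements. List them in the order of some extension, and let $b$ be the median. The elements listed before $b$ are neither below $a$ nor above $b$. So some extension begins with $\{z:z\le a\}$, ends with $\{z:z\ge b\}$, and has at least $r/2-1$ elements in between.

Start from this extension, and let $B$ consist of the two cuts that delimit the middle part. If $r>4\ell+4$, some cut between them is at distance at least $\ell$ from both. By Lemma 2, $a$ then precedes $b$ in $X_t$ with probability at least $1-n^{-5}$. Using the elements listed after $b$, we find another initial state for which $b$ precedes $a$ with that probability. This is a contradiction, so $r\le4\ell+4$. □

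## 4 Decay of Correlations

We next show that cuts much farther apart than $\sigma$ are nearly independent.

### 4.1 Interpolation to the Order Polytope

Fix a window $Q$ with $m\ge2$ elements. Let $Z$ be uniform on the scaled order polytope
$$\{z\in[0,m+1]^Q: z_a\le z_b\text{ whenever }a<b\}.$$
Sorting the coordinates gives a uniform extension $x$ and an independent vector of spacings $\gamma_0,\dots,\gamma_m$, where $\gamma_k=Z_{x_{k+1}}-Z_{x_k}$ for $0<k<m$ [Stanley, 1986]. We may realize $\gamma$ as a vector $\xi$ of independent unit exponentials divided by their average. The average is independent of $\gamma$, so $\gamma=\mathbb E[\xi\mid\gamma]$.

Let $\varphi(s)$ equal $\cos^2s$ up to the first positive zero of the cosine, and $0$ afterwards. Given $Z$, form a random set $U$ by including each $k\in\{1,\dots,m-1\}$ independently with probability $\varphi(\gamma_k)$. For a function $f$ on extensions, define
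$$\hat f(Z)=\mathbb E\big[(\Pi_Uf)(x)\mid Z\big].$$
A zero spacing puts its index in $U$ with certainty, so the value does not depend on how ties are broken. Thus $\hat f$ is continuous, and hence Lipschitz. For fixed $x$, it is a function of $\gamma_1,\dots,\gamma_{m-1}$. For such functions, write $\partial_k$ for the derivative in $\gamma_k$, and put $\mathcal D(F)=\sum_k\mathbb E(\partial_kF)^2$.

**Lemma 4.** *For all positive $g$ and real $f$,*
$$\mathcal D(\sqrt{\hat g})\le C\mathcal E(\sqrt g),\qquad \operatorname{Ent}g\le\operatorname{Ent}\hat g+C\mathcal E(\sqrt g),$$
$$\mathcal D(\hat f)\le C\mathcal E(f),\qquad \operatorname{Var}f\le\operatorname{Var}\hat f+C\mathcal E(f).$$

*Proof.* The second line follows from the first by putting $g=1+\eta f$ and letting $\eta\to0$.

We have $\varphi(s)\le e^{-s^2}\le e^{1/4-s}$. By Jensen's inequality, every set $V$ of indices satisfies
$$\Pr[V\subset U]\le\mathbb E\prod_{k\in V}e^{1/4-\xi_k}\le(2/3)^{|V|}.$$
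For an interval $V$, put $\mathcal E_V=\sum_{k\in V}\|D_k\sqrt g\|^2$. Each index lies in at most $j$ intervals of size $j$, so
$$\sum_{\text{intervals }V}(2/3)^{|V|}|V|^4\,\mathcal E_V\le C\mathcal E(\sqrt g). \tag{2}$$

Let $\delta_k=\sqrt{\Pi_{U\cup\{k\}}g}-\sqrt{\Pi_{U\setminus\{k\}}g}$. Fix $U$, and let $V$ be the maximal interval of $U\cup\{k\}$ that contains $k$. Then $\Pi_{U\cup\{k\}}=\Pi_{U\setminus\{k\}}\Pi_V$. The joint convexity of $(\sqrt p-\sqrt q)^2$, the inequality $\Pi_V\sqrt g\le\sqrt{\Pi_Vg}$, and Lemma 1 give, in turn,
$$\|\delta_k\|^2\le\big\|\sqrt{\Pi_Vg}-\sqrt g\big\|^2\le2\big\|\sqrt g-\Pi_V\sqrt g\big\|^2\le4|V|^2\mathcal E_V.$$
The set $U$ is independent of $x$, and a given interval $V$ arises with probability at most $(2/3)^{|V|-1}$. By (2),
$$\sum_k\mathbb E\,\delta_k^2\le C\mathcal E(\sqrt g). \tag{3}$$

Where $\varphi(\gamma_k)>0$, we have $\hat g=\alpha^2\cos^2\gamma_k+\beta^2\sin^2\gamma_k$. Here $\alpha^2$ and $\beta^2$ are the conditional means of $\Pi_{U\cup\{k\}}g$ and $\Pi_{U\setminus\{k\}}g$ given $Z$, and they do not involve $\gamma_k$. By the Cauchy–Schwarz inequality, $(\alpha+\beta)\sin\gamma_k\cos\gamma_k\le\sqrt{\hat g}$. Differentiation and the triangle inequality now give
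$$(\partial_k\sqrt{\hat g})^2\le(\alpha-\beta)^2\le\mathbb E[\delta_k^2\mid Z].$$
Elsewhere the derivative vanishes. With (3), this proves the bound on $\mathcal D$.

For the entropy bound, let $G=(\Pi_Ug)(x)$. The difference $\operatorname{Ent}g-\operatorname{Ent}G$ is the expected conditional entropy of $g$ given $U$ and the cuts outside $U$. Tensorize over the maximal intervals $V$ of $U$. Each governs a window with at most $(|V|+1)!$ extensions, so by (C) and Lemma 1 it contributes at most $C|V|^4\mathcal E_V$. By (2), the expected total is at most $C\mathcal E(\sqrt g)$.

The remaining difference $\operatorname{Ent}G-\operatorname{Ent}\hat g$ is the expected conditional entropy of $G$ given $Z$. Tensorize over the independent events $k\in U$. Since $p\log(2/p)$ is bounded, (C) bounds the $k$th term by $C\,\mathbb E\delta_k^2$, and (3) applies again. □

### 4.2 Functional Inequalities

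**Proposition 1.** *On every window $Q$ with $m$ elements,*
$$\operatorname{Var}f\le C\sigma_Q^2\,\mathcal E(f)\qquad\text{and}\qquad\operatorname{Ent}g\le Cm^2\,\mathcal E(\sqrt g).$$

*Proof.* Consider a point with sorted order $x$, and let $q_k=\partial_k\hat f$ there. The gradient of $\hat f$ is
$$v=\sum_kq_k(\mathbf e_{x_{k+1}}-\mathbf e_{x_k}).$$
Its coordinates sum to zero, and $|v|\le2|q|$.

Let $Z'$ be an independent copy of $Z$, with order $x'$ and spacings $\gamma'$. Then $\mathbb E[Z'\mid x']=h(x')$, and
$$v\cdot Z'=-\sum_j\gamma'_j\,(Mq)_j,\qquad M_{jk}=\mathbf 1[x_{k+1}\in I_j(x')]-\mathbf 1[x_k\in I_j(x')].$$
Positions in $x$ and $x'$ differ by at most $r$, so $M_{jk}=0$ unless $|j-k|\le r$. Thus $M$ has operator norm at most $2r+1$. Moreover, $\operatorname{Cov}\gamma\preceq\operatorname{Cov}\xi=\mathrm{Id}$. Conditioning on $x'$ gives
$$v^\top\Sigma v=\operatorname{Var}(v\cdot Z')\le\lambda(Q)|v|^2+(2r+1)^2|q|^2\le C\sigma_Q^2|q|^2.$$
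By (A), $\operatorname{Var}\hat f\le C\sigma_Q^2\mathcal D(\hat f)$. Lemma 4 now yields the first inequality.

For the second, condition a standard Gaussian vector on the convex cone $\{y:y_a<y_b\text{ whenever }a<b\}$. Applying $m+1$ times the normal distribution function to each coordinate produces $Z$. This map is $(m+1)$-Lipschitz, so (B) gives $\operatorname{Ent}\hat g\le8(m+1)^2\mathcal D(\sqrt{\hat g})$. Apply Lemma 4 again. □

Passing from temporal to spatial mixing is a familiar step for spin systems [Dyer *et al.*, 2004]. Because Lemma 1 is diffusive, the correlation length here is only the square root of the Poincaré constant.

**Proposition 2.** *In a window $Q$, let $f$ depend only on the cuts up to $k$, and let $g$ depend only on the cuts from $k+d$ onward. Then*
$$|\operatorname{Cov}(f,g)|\le n^3e^{-cd/\sigma_Q}\|f\|\,\|g\|.$$

*Proof.* Let $\kappa^2=C\sigma_Q^2\ge1$ be the constant in the first inequality of Proposition 1. We prove the bound with exponent $-d/(2\kappa)$. We may assume $d\le n$ and $\kappa\le n$, as it is trivial otherwise. Put $g_s=e^{-s\Delta}g$ and $s_0=d\kappa/2$. Then
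$$\operatorname{Cov}(f,g)=\operatorname{Cov}(f,g_{s_0})+\int_0^{s_0}\sum_{j\le k}\langle D_jf,D_jg_s\rangle\,ds.$$
By Proposition 1, the first term is at most $e^{-d/(2\kappa)}\|f\|\|g\|$ in absolute value.

The vector $v_j=e^{(j-k-d)/\kappa}\|g\|$ dominates $\|D_jg\|$ and satisfies $-\Lambda v\le v/\kappa^2$. By Lemma 1, $\|D_jg_s\|\le e^{s/\kappa^2}v_j$. For $j\le k$ and $s\le s_0$, this is at most $e^{-d/(2\kappa)}\|g\|$. The claim follows since $1+ns_0\le n^3$. □

From now on, fix $L=\lceil C_0\sigma\log n\rceil$. Take $C_0$ so large that $L\ge4r$ and that the factor $n^3e^{-cd/\sigma_Q}$ is at most $n^{-20}$ for all windows $Q$ and all $d\ge L/2$.

**Lemma 5.** *Split an extension of a window into consecutive blocks of $L$ elements, the last possibly shorter. Let $|w|\le1$, and let $w^{(j)}$ be the restriction of $w$ to the $j$th block. Then*
$$\operatorname{Var}(w\cdot h)\le1+3\sum_j\operatorname{Var}(w^{(j)}\cdot h).$$
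*In particular, $\sigma\le Cr^2\log n$.*

*Proof.* The functions $w^{(j)}\cdot h$ have norm at most $n^{3/2}$. For nonadjacent blocks, they depend on cuts at least $L-2r\ge L/2$ apart, so these covariances total at most $1$. The covariance for two adjacent blocks is at most the mean of their variances. This proves the inequality.

Each position has standard deviation at most $r$, so $\operatorname{Var}(w^{(j)}\cdot h)\le r^2L|w^{(j)}|^2$. Hence $\sigma^2\le1+3r^2L\le Cr^2\sigma\log n$. □

## 5 Mixing Time and Relative Mixing Time

**Theorem 1.** *For every partial order that is not total, and every $0<\epsilon\le1/4$:*

*(a)* $\;c\,n\sigma^2/\log^3n\le T\le C\,n\sigma^2\log^3n$;

*(b)* $\;T\le C\big(R_\epsilon\log^5n+\epsilon^4R_\epsilon^2\,n^{-1}\log^9n\big)$;

*(c) if $\epsilon\le r^{-1/2}$, and in particular if $\epsilon\le n^{-1/2}$, then $T\le CR_\epsilon\log^7n$.*

We bound $T$ in terms of $\sigma$, and then $\sigma$ in terms of $R_\epsilon$.

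### 5.1 From Spread to Mixing

**Proposition 3.** *On $P$, we have $\operatorname{Ent}g\le CL^2\mathcal E(\sqrt g)$. Hence $T\le Cn\sigma^2\log^3n$.*

*Proof.* We first show that the cuts at multiples of $L$ are nearly independent. Fix $k$. Ideals with $|I|\le k$ and $|J|\ge k+L$ are nested, so we may define $\psi(I,J)=\log e(J\setminus I)$ for them. Suppose $I\cup\{a\}$ and $J\setminus\{b\}$ are also such ideals. The mixed second difference of $\psi$ under these two changes equals
$$\log\frac{\Pr[a\text{ is first and }b\text{ is last}]}{\Pr[a\text{ is first}]\,\Pr[b\text{ is last}]},$$
with probabilities taken in the window $J\setminus I$. Moving $a$ to the front maps at most $n$ extensions to each image, so $\Pr[a\text{ is first}]\ge1/n$. The same holds for $b$. By Proposition 2, the mixed difference is at most $2n^{-18}$ in absolute value.

Two ideals of size $k$ are joined, through their intersection, by at most $n$ single-element changes. Two ideals of size $k+L$ are joined likewise through their union. Summing at most $n^2$ mixed differences, we find that on ideals of these sizes, $\psi(I,J)$ is within $2n^{-16}$ of a function of the form $\psi_1(I)+\psi_2(J)$.

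The joint law of $I_L,I_{2L},\dots$ is proportional to the product of the numbers of extensions of the windows they delimit. It is therefore pointwise within a factor $\exp(4n^{-15})$ of a product distribution. Let $S_1$ and $S_2$ be the tuples of cuts at the odd and even multiples of $L$. We conclude that
$$\big|\Pr[S_1,S_2]-\Pr[S_1]\Pr[S_2]\big|\le\tfrac14\Pr[S_1]\Pr[S_2].$$

We now use a two-block factorization in the manner of Cesi [2001]. Let $\mathbb Eg=1$ and $g_i=\mathbb E[g\mid S_i]$. Jensen's inequality, the preceding bound, and Pinsker's inequality give
$$\begin{aligned}\operatorname{Ent}g_1+\operatorname{Ent}g_2=\mathbb E[g\log(g_1g_2)]&\le\operatorname{Ent}g+\log\mathbb E[g_1g_2]\\&\le\operatorname{Ent}g+\tfrac14\,\mathbb E|g_1-1|\;\mathbb E|g_2-1|\le\tfrac32\operatorname{Ent}g.\end{aligned}$$
Thus $\operatorname{Ent}g\le2\sum_i(\operatorname{Ent}g-\operatorname{Ent}g_i)$. The $i$th summand is the expected conditional entropy of $g$ given $S_i$. Given $S_i$, the extension splits into independent windows of at most $2L$ elements. Tensorization and Proposition 1 bound the summand by $CL^2\mathcal E(\sqrt g)$. The bound on $T$ follows from (D). □

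### 5.2 From Pairs to Spread

The window that attains $\sigma$ may be exponentially unlikely under $\pi$. We can nevertheless start the chain in it, and by Lemma 2 its interior is slow to feel the rest of the order.

**Proposition 4.** *For $0<\epsilon\le1/4$, we have $\sigma^2\le C(R_\epsilon/n+\epsilon^4r^4)\log^2n$.*

*Proof.* Put $t=4R_\epsilon$, $\tau=t/(n-1)$ and $\ell=10\sqrt\tau\log n$. By Lemma 3, $\tau\ge1$ and $r\le C\ell$.

Choose a window $Q=J\setminus I$ and a unit vector $w$ with $\operatorname{Var}(w\cdot h)=\sigma^2$ on $Q$. Fix an extension $y$ of $Q$ and put $p=\lceil\ell\rceil+r$. Split $w$ into three parts with disjoint supports: one within the first $p$ elements of $y$, one within the last $p$, and an interior part on the remaining elements. By Lemma 1 and (1), the linear function given by each outer part has variance at most $2(p+r)^2\le C\ell^2$.

Let $v$ be one block of the interior part, as in Lemma 5, and let $f=v\cdot h$ on $Q$. Apply Lemma 2 with $B=\{|I|,|J|\}$, starting from any extension of $P$ that has $I$ and $J$ as cuts. On $Q$, the chain $Y$ has kernel $K=\mathrm{Id}-\Delta/(n-1)$, where $\Delta$ now refers to $Q$.

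For $a$ in the support of $v$, the position of $a$ is determined by cuts at distance at least $\ell$ from $B$. Its expectations in $X_t$ and $Y_t$ thus differ by at most $n^{-4}$. Furthermore, $h_a$ is a constant plus at most $r$ indicators of the form "$b$ precedes $a$". Since $t\ge R_\epsilon$, its expectation in $X_t$ is within $\epsilon r$ of the stationary one.

It follows that $K^tf$ is everywhere within $(\epsilon r+n^{-4})\sum_a|v_a|$ of a constant. As $v$ has at most $\min\{L,n\}$ nonzero entries,
$$\operatorname{Var}(K^tf)\le(2\epsilon^2r^2L+1)|v|^2 .$$
Every eigenvalue $\mu$ of $K$ lies in $[0,1]$ and satisfies $1-\mu^{2t}\le2t(1-\mu)$. Hence, by (1),
$$\operatorname{Var}f-\operatorname{Var}(K^tf)\le2\tau\,\mathcal E(f)\le2\tau|v|^2 .$$
Sum over the blocks using Lemma 5 and add the outer parts. This gives $\sigma^2\le C\ell^2+C\epsilon^2r^2\sigma\log n$, which implies the claim. □

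*Proof of Theorem 1.* The upper bound in (a) is Proposition 3. For the lower bound, apply Proposition 4 with $\epsilon=1/(2n)$. Then $R_\epsilon\le CT\log n$ and $\epsilon^4r^4\le1\le CR_\epsilon/n$.

For general $\epsilon$, the two propositions give $T\le C(R_\epsilon+n\epsilon^4r^4)\log^5n$. Lemma 3 gives $r^2\le C(R_\epsilon/n)\log^2n$, and substituting this proves (b). For (c), first bound $\epsilon^4r^4$ by $r^2$ and then substitute. □

### 5.3 Sharpness of the Threshold

The next construction has a slow collective motion whose amplitude is too small to change any pair probability by much.

**Theorem 2.** *For all large $N$ and all $N^{-1/2}\le\epsilon\le1/4$, there is a partial order on $n\in[N/2,N]$ elements with*
$$T\ge cn^3\qquad\text{and}\qquad R_\epsilon\le C\epsilon^{-2}n^2\log^2n.$$

*Proof.* Put $d=\lceil4\sqrt{N\log N}\rceil$ and $m=\lceil12d/\epsilon\rceil$. On any $k$-element order, the chain reaches total variation distance $\eta$ in $O(k^3\log(k/\eta))$ steps, and on an antichain $T\ge ck^3$ [Wilson, 2004]. If $2m>N$, then $\epsilon^{-2}\ge cN/\log N$, and the $N$-element antichain suffices.

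Otherwise let $q=\lfloor N/(2m)\rfloor$ and $n=2qm$. Take a total order $b_1<\dots<b_{qm}$ and antichains $A_1<\dots<A_q$ of size $m$ each. For $1\le j<q$, impose
$$b_{jm-d}<A_{j+1}\qquad\text{and}\qquad A_j<b_{jm+d+1}.$$
Let $H_k$ be the number of antichain elements in the $k$th cut minus the number of elements $b_l$ in it. An extension consists of an ordering of each $A_j$ and a path $H$ with steps $\pm1$ and $H_0=H_n=0$. The imposed relations say exactly that
$$H_{2jm-d}\le d\qquad\text{and}\qquad H_{2jm+d}\ge-d.$$
In particular, $|H_{2jm}|\le2d$ always.

*The mixing time.* By Hoeffding's [1963] inequality for sampling without replacement, an unconstrained uniform path violates a constraint with probability at most $n^{-7}$. Without constraints, $f=\sum_kH_k$ has variance $n^2(n+1)/12$. As $|f|\le n^2$, its variance under $\pi$ is still at least $cn^3$. Also $\mathcal E(f)\le n$. The spectral gap is therefore $O(n^{-3})$, and $T\ge cn^3$.

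*The shape of the path.* Let $t\ge Cnm^2\log n$, and start anywhere. An update sets $H_k$ to its highest or lowest permitted value according to a fair coin. On each stretch $2(j-1)m\le k\le2jm$, use the same indices and coins to run an unconstrained path $H^+$. Fix both its ends at $2d$, and start it from the highest such path.

Updates preserve $H\le H^+$. Indeed, the unconstrained rule is monotone, and the only constraint that can push $H$ up lies at distance $d$ from an end, where $H^+\ge d$.

The path $H^+$ performs the Karzanov–Khachiyan chain on two disjoint total orders of size $m$, and it receives each update with probability $(2m-1)/(n-1)$. At time $t$ it is thus within distance $n^{-3}$ of stationarity. By Hoeffding's inequality, it then exceeds $3d$ somewhere with probability $O(n^{-3})$. A lower path is treated symmetrically. So $\max_k|H_k|\le3d$ with probability at least $1-1/n$.

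On this event, the number of antichain elements preceding $b_l$ is within $3d$ of $l$. The fraction of $A_j$ preceding $b_l$ is then within $3d/m$ of a number that depends only on $j$ and $l$.

*The labels.* Let $a,a'\in A_j$, with $a$ currently first. Every element between them is incomparable with both. If their distance $G$ is at least $2$, it therefore decreases with probability $1/(n-1)$ in each step. If $G=1$, count an update of the cut between them as a decrease to $0$. The probability of an increase is at most $1/(n-1)$, and $G\le2m+2d\le4m$.

Hence $G(8m+2-G)$ has drift at most $-2/(n-1)$ until $G$ reaches $0$, which takes expected time $O(nm^2)$ from any state. By repeated use of Markov's inequality, it happens before time $t$ with probability at least $1-1/n$. From that update on, the law of the chain is invariant under exchanging $a$ and $a'$.

Consequently, $\Pr[a\text{ precedes }a']$ is within $1/n$ of $1/2$, and $\Pr[a\text{ precedes }b_l]$ is within $1/n$ of its average over $a\in A_j$. Every pair probability is thus within $3d/m+2/n$ of a number that depends on neither $t$ nor the initial state. The same holds for its stationary value. The two differ by at most $6d/m+4/n\le\epsilon$, so $R_\epsilon\le Cnm^2\log n$. □

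## 6 Instance-Sensitive Sampling

Assume that an extension $y$ of $P$ is given, and that order queries and uniform random indices take constant time. In this model, an extension of an $m$-element order can be sampled within total variation distance $\eta$ in time $O(m^2\log(m/\eta))$ [Wang, 2026, Corollary 1.3]. We use this subroutine in a single pass with an integer parameter $W$:

> Sample an extension of the first $2W$ remaining elements of $y$. Output its first $W$ elements, delete them from $y$, and repeat. When at most $2W$ elements remain, output a sampled extension of all of them.

With $\eta=\delta/(4n)$, the pass takes time $O(n\min\{W,n\}\log(n/\delta))$.

**Theorem 3.** *Let $0<\delta\le1/2$.*

*(a) Without further information about $P$, an extension within total variation distance $\delta$ of uniform can be sampled in time*
$$O\big(nr^2\log^3(n/\delta)\big)\le O\big(R_{1/4}\log^5(n/\delta)\big).$$
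*The time never exceeds $O(n^2\log(n/\delta))$.*

*(b) There is a preprocessing step, polynomial in $n$ and $1/\delta$ and successful with probability at least $1-\delta$, after which each such sample takes time*
$$O\big(n\sigma\log^2(n/\delta)\big)\le O\big(\sqrt{nT}\,\log^4(n/\delta)\big).$$

*Proof.* For an ideal $I$, let $Q_i(I)$ be the window formed by the first $i$ elements of $y$ outside $I$. Call $I$ *$s$-good* if $\sigma_{Q_i(I)}\le s$ for all $i$. Take $W=\lceil Cs\log(n/\delta)\rceil$.

Suppose the elements output so far form an $s$-good ideal. A uniform extension of $Q_{i-1}$ is obtained from one of $Q_i$ by conditioning the added element to be last. This event has probability at least $1/n$. For $i>2W$, Proposition 2 shows that the conditioning changes the law of the first $W$ elements by at most $n^4e^{-cW/s}$ in total variation.

Sum over $i$ and add the error of the subroutine. The output of the round is then within $\delta/(2n)$ of the correct conditional law. Coupling the pass round by round with a uniform extension $x$ bounds the total error by
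$$\delta/2+\Pr[\text{some cut of }x\text{ is not }s\text{-good}].$$

(a) Find the smallest power of two $\rho$ such that $y_i<y_j$ whenever $\rho\le j-i<2\rho$. By transitivity, $y_i<y_j$ whenever $j-i\ge\rho$, so $r\le2\rho$. Conversely, if $y_i$ and $y_j$ are incomparable, then every element between them is incomparable with one of them, so $j-i<2r$. Hence $\rho<4r$, and the search takes time $O(nr)$. By Lemma 5, every ideal is $s$-good for $s=C\rho^2\log n$. This gives the running time, and Lemma 3 gives the comparison with $R_{1/4}$.

(b) For an extension $x$, let $s(x)$ be the least $s$ for which all its cuts, including the empty one, are $s$-good. It is the maximum of $\sigma_Q$ over at most $n^2$ windows. By Hoeffding's inequality, polynomially many samples from each window estimate all entries of its covariance matrix within $1/n$, and hence $\lambda(Q)$ within $1$. So we can compute a number between $s(x)$ and $s(x)+2$, with any inverse polynomial failure probability.

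Do this for $\lceil(2/\delta)\log(4/\delta)\rceil$ independent uniform extensions, and let $s$ be the largest result. Except with probability $\delta/4$, one of the values $s(x)$ reaches the upper $\delta/2$-quantile of its distribution. All sampling here uses Wang's algorithm, with accuracies chosen so that sampling and estimation errors add at most $\delta/2$ to the failure probability. On success, $\Pr[s(x)>s]\le\delta/2$ and $s\le5\sigma+2$. The comparison with $T$ is Theorem 1(a). □

## 7 Concluding Remarks

For the Karzanov–Khachiyan chain, the relative mixing time is a faithful measure of convergence on every instance, provided the distance is at most about $n^{-1/2}$. This includes the distances required by the counting reduction of Talvitie *et al.* [2017]. At distance $1/4$ it can be smaller than the mixing time by a factor of almost $n$, yet Theorem 3 shows that even this time suffices for a different sampler.

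Three questions remain. Theorem 1 maximizes over initial states, whereas experiments usually fix one, and we do not know whether the equivalence holds for each initial state separately. The spread is a maximum over exponentially many windows; our sampler avoids computing it, and whether it can be approximated in polynomial time is open. Finally, we have not characterized the insertion and shuffle chains, whose long moves fall outside the diffusive bounds of Section 3.

## References

[Aires and Kahn, 2025] Max Aires and Jeff Kahn. Variance vs. range for linear extensions, and balancing extensions in posets of bounded width. *arXiv:2510.26134*, 2025.

[Bhatnagar *et al.*, 2011] Nayantara Bhatnagar, Andrej Bogdanov, and Elchanan Mossel. The computational complexity of estimating MCMC convergence time. In *Proc. RANDOM*, pages 424–435, 2011.

[Bizeul *et al.*, 2026] Pierre Bizeul, Boaz Klartag, and Joseph Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. *arXiv:2610.05474*, 2026.

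[Bobkov and Ledoux, 2000] Sergey Bobkov and Michel Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 10:1028–1052, 2000.

[Brightwell and Winkler, 1991] Graham Brightwell and Peter Winkler. Counting linear extensions. *Order*, 8(3):225–242, 1991.

[Bubley and Dyer, 1999] Russ Bubley and Martin Dyer. Faster random generation of linear extensions. *Discrete Mathematics*, 201:81–88, 1999.

[Cesi, 2001] Filippo Cesi. Quasi-factorization of the entropy and logarithmic Sobolev inequalities for Gibbs random fields. *Probability Theory and Related Fields*, 120:569–584, 2001.

[Diaconis and Saloff-Coste, 1996] Persi Diaconis and Laurent Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *The Annals of Applied Probability*, 6(3):695–750, 1996.

[Dyer *et al.*, 2004] Martin Dyer, Alistair Sinclair, Eric Vigoda, and Dror Weitz. Mixing in time and space for lattice spin systems: A combinatorial view. *Random Structures & Algorithms*, 24(4):461–479, 2004.

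[Hoeffding, 1963] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *J. American Statistical Association*, 58(301):13–30, 1963.

[Huber, 2014] Mark Huber. Near-linear time simulation of linear extensions of a height-2 poset with bounded interaction. *Chicago J. Theoretical Computer Science*, 2014.

[Karzanov and Khachiyan, 1991] Alexander Karzanov and Leonid Khachiyan. On the conductance of order Markov chains. *Order*, 8(1):7–15, 1991.

[Kassabov, 2011] Martin Kassabov. Subspace arrangements and property T. *Groups, Geometry, and Dynamics*, 5(2):445–477, 2011.

[Klartag, 2023] Boaz Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

[Levin and Peres, 2017] David A. Levin and Yuval Peres. *Markov Chains and Mixing Times*. American Mathematical Society, second edition, 2017.

[Miclo, 1997] Laurent Miclo. Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies. In *Séminaire de Probabilités XXXI*, pages 136–167, 1997.

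[Propp and Wilson, 1996] James G. Propp and David B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms*, 9:223–252, 1996.

[Rabinovich *et al.*, 2016] Maxim Rabinovich, Aaditya Ramdas, Michael I. Jordan, and Martin J. Wainwright. Function-specific mixing times and concentration away from equilibrium. *arXiv:1605.02077*, 2016.

[Stanley, 1986] Richard P. Stanley. Two poset polytopes. *Discrete & Computational Geometry*, 1:9–23, 1986.

[Talvitie *et al.*, 2017] Topi Talvitie, Teppo Niinimäki, and Mikko Koivisto. The mixing of Markov chains on linear extensions in practice. In *Proc. IJCAI*, 2017.

[Wang, 2026] Haoran Wang. Optimal mixing of random-to-random shuffling on linear extensions. *arXiv:2611.19829*, 2026.

[Wilson, 2004] David B. Wilson. Mixing times of lozenge tiling and card shuffling Markov chains. *The Annals of Applied Probability*, 14(1):274–325, 2004.
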